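# Shrinking projection method with moving anchors and wide allowable ranges in a reflexive Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero point problem for a maximal monotone operator by a shrinking projection method whose anchor moves among convex combinations of earlier iterates. For resolvents of type (P) whose parameters do not tend to zero, we prove strong convergence to a zero, whenever one exists, in every reflexive Banach space. Smoothness, strict convexity and the Kadec–Klee property are not needed, and both projections and resolvents may carry fixed relative errors. The limit need not be a zero nearest to the initial point. We show that no deterministic method based on these resolvents avoids this loss without the Kadec–Klee property, and that in a nonreflexive space no such method solves all solvable problems. Resolvents of types (Q) and (R) are treated under additional geometric assumptions.

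**Keywords:** Shrinking projection method, allowable range, relative error, maximal monotone operator, reflexivity

**AMS Subject Classification:** 47H05, 47J25, 46B10.

## 1. Introduction

The shrinking projection method, due to Takahashi, Takeuchi, and Kubota [19] in 2008, projects a point $x_0$, which we call the *anchor*, onto a decreasing sequence of closed convex sets containing the solutions. In 2009, Kimura and Takahashi [10] developed it in Banach spaces.

Exact projections are rarely available, and two remedies have been proposed. Kimura [9] admitted nonsummable errors; see also Ibaraki [4] and Ibaraki and Saejung [7]. These results give strong convergence when the errors tend to zero, and an estimate of the residual otherwise. In 2019, Takeuchi [20] instead replaced the projection by an arbitrary point of a set called the allowable range.

The zero point problem for a maximal monotone operator $A\subset E\times E^*$ asks for $z$ with $0\in Az$. In a Hilbert space, Rockafellar [14] proved weak convergence of the proximal point algorithm, and Solodov and Svaiter [16] obtained strong convergence by adding a projection step; see [3] for Banach spaces. The methods of [3, 16] allow relative errors in the resolvent but use exact projections. In 2025, Ibaraki and Kajiba applied Takeuchi's method to this problem. Below, $P_r=(I+rJ^{-1}A)^{-1}$ is the resolvent of type (P).

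**Theorem 1.1** ([6, Theorem 3.3]). *Suppose that $E$ is reflexive, smooth, and strictly convex and has the Kadec–Klee property, that $A$ is maximal monotone with $A^{-1}0\ne\emptyset$, and that $r_n>0$ and $\liminf_n r_n>0$. Starting from $x_0,u_1\in E$ and $C_1=E$, put*

$$
\begin{aligned}
&y_n=P_{r_n}u_n,\qquad C_{n+1}=\{z\in C_n:\langle y_n-z,J(u_n-y_n)\rangle\ge0\},\qquad x_{n+1}=P_{C_{n+1}}x_0,\\
&u_{n+1}\in D_{n+1}=\{y\in C_n:\|x_0-y\|\le\|x_0-x_{n+1}\|,\ y\ne u_n\}.
\end{aligned}
$$

*If some $D_k$ is empty, then $u_{k-1}\in A^{-1}0$. Otherwise $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_{A^{-1}0}x_0$.*

The same paper treats the resolvents of types (Q) and (R), assuming in addition that the norm is Fréchet differentiable. Ibaraki [5] treats mappings of these two types.

Theorem 1.1 depends on the geometry of the norm, and its ranges are narrow: multiplying their radius by any constant greater than one destroys convergence even on the real line (Example 8.1). We remove both restrictions by letting the anchor move. Our rule for the anchor uses only convex combinations and values of the given norm, and each step requires one point of an allowable range and one resolvent. The results are as follows.

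- In **every reflexive Banach space**, if $A^{-1}0\ne\emptyset$ and $\limsup_n r_n>0$, the iterates converge strongly to a zero (Theorem 4.2). If $d_n$ is the distance from the anchor to $C_n$, then $u_n$ may be any point within $\kappa d_n$ of the anchor and within $\theta d_n$ of $C_{n-1}$, for **arbitrary fixed $\kappa\ge1$ and $0\le\theta<1$**. The resolvent may also carry a fixed relative error.
- The limit need not be a nearest zero. For $\kappa=1$ and $\theta=0$, its distance from $x_0$ is optimal up to a prescribed $\varepsilon>0$. If $E$ is also strictly convex and $\liminf_n r_n>0$, a variant with exact projections converges weakly to the nearest zero (Theorem 4.3).
- For convergence to some zero, the Kadec–Klee property can be dropped from the theorem of [6] for type (Q), and Fréchet differentiability can be weakened to smoothness for type (R) (Section 5).
- Reflexivity is necessary for any deterministic method based on resolvents of type (P) that solves all solvable problems. The Kadec–Klee property is necessary if such a method is to converge strongly to a nearest zero (Section 6).

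A reflexive space can be renormed so that Theorem 1.1 applies, by Troyanski's theorem [21]. Thus the bare existence of a strongly convergent method in a reflexive space is not new. Renorming, however, changes the projections to be computed and gives no tolerance of fixed relative errors. To our knowledge, that tolerance is new even in a Hilbert space.

## 2. Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$, and $\mathbb N=\{1,2,\dots\}$. We write $\rightharpoonup$ for weak convergence and $d(x,C)=\inf_{y\in C}\|x-y\|$, with $d(x,\emptyset)=\infty$. The duality mapping, which may be multivalued, is

$$Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$

The *Kadec–Klee property* means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. We use the following standard facts; see [6, 18].

- If $E$ is smooth, then $J$ is single-valued. If the norm is Fréchet differentiable, then $J$ is norm-to-norm continuous.
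- If $E$ is reflexive, smooth, and strictly convex, then so is $E^*$, the mapping $J$ is bijective, and $J^{-1}$ is the duality mapping of $E^*$.
- If $E$ is reflexive and strictly convex and has the Kadec–Klee property, then the norm of $E^*$ is Fréchet differentiable.
- In a reflexive space, a nonempty closed convex set $C$ contains a point nearest to any given $x$. If the space is strictly convex, this point is unique and is denoted by $P_Cx$.

An operator $A\subset E\times E^*$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in A$, and *maximal monotone* if, in addition, it has no proper monotone extension. In the latter case $A$ is norm closed and $A^{-1}0$ is closed and convex. The subdifferential of a proper lower semicontinuous convex function is maximal monotone [13].

Let $u\in E$, $r>0$ and $\sigma\in\,]0,1]$. We call $(y,v)\in A$ a *$\sigma$-resolvent pair for $(u,r)$* if

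$$2r\langle u-y,v\rangle\ \ge\ \sigma\left(\|u-y\|^2+r^2\|v\|^2\right).\tag{2.1}$$

In a Hilbert space this is a relative error criterion of Solodov and Svaiter [17]. For $\sigma=1$ it says that $rv\in J(u-y)$. In a reflexive, smooth, and strictly convex space, this means $y=P_ru$ and $v=J(u-y)/r$.

If $E$ is reflexive, with any norm, and $B$ is maximal monotone, then the sum of the graphs of $B$ and $-J$ is $E\times E^*$; see [15]. Applying this to $B=rA$ at the point $(u,0)$ shows that $\sigma$-resolvent pairs of a maximal monotone operator always exist in a reflexive space.

We also need the following well-known fact.

**Lemma 2.1.** *Let $E$ be reflexive, let $\{F_n\}$ be a decreasing sequence of nonempty closed convex sets, and let $F=\bigcap_nF_n$. Then $d(x,F_n)\uparrow d(x,F)$ for each $x\in E$.*

*Proof.* The limit $s$ exists in $[0,\infty]$, and $s\le d(x,F)$. If $s<\infty$, the sets $\{y\in F_n:\|y-x\|\le s\}$ are nonempty, weakly compact, and decreasing. They have a common point, so $d(x,F)\le s$. □

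## 3. Allowable ranges with moving anchors

In Sections 3–5 and 7 we fix a number $\varepsilon>0$, a sequence $\delta_n\ge0$ with $\delta_n\to0$, a number $\theta\in[0,1]$, and a continuous nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ with $\omega(t)\ge t$. We put $\bar\delta=\sup_n\delta_n$ and assume

$$\sum_{k=1}^\infty\omega(\theta^k)<\infty.\tag{3.1}$$

This forces $\theta<1$ and $\omega(0)=0$. It holds, for example, for $\omega(t)=\kappa t$ and for $\omega(t)=\kappa(t+\sqrt t)$, whenever $\kappa\ge1$ and $\theta<1$.

By (3.1), the series $\Omega(t)=\omega(t)+\sum_{k\ge1}\omega(\theta^kt)$ converges uniformly on bounded sets. Hence $\Omega$ is continuous and nondecreasing, and

$$\Omega(0)=0,\qquad \Omega(t)\ge t,\qquad \Omega(t)=\omega(t)+\Omega(\theta t).\tag{3.2}$$

**The ranges.** For $a\in E$ and nonempty closed convex sets $C'\subset C$, define

$$\mathcal D_n(a;C,C')=\bigl\{y\in E:\ d(y,C)\le\theta\, d(a,C')+\delta_n,\ \ \|y-a\|\le\omega(d(a,C'))+\delta_n\bigr\}.$$

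This set contains every point of $C'$ nearest to $a$, so it is nonempty when $E$ is reflexive. For $\theta=0$, $\omega(t)=t$, $\delta_n=0$ and $a=x_0$, it is the range of Theorem 1.1, except that the previous iterate is not excluded.

**The weights.** Fix probability vectors $\pi^m=(\pi^m_i)_{i\ge0}$, $m\in\mathbb N$, with rational entries and with $\pi_i^m=0$ for $i>m$, such that each finitely supported rational probability vector occurs infinitely often. For example, factor $m+1=2^{k_0}3^{k_1}5^{k_2}\cdots$ and put $\pi^m_i=k_i/\sum_lk_l$. Given $u_0=x_0$ and points $u_1,u_2,\dots$, put

$$b_m=\sum_{i=0}^m\pi^m_iu_i.$$

**The anchor rule.** Put $\varepsilon_j=2^{-j-2}\varepsilon$ for $j\ge0$. We keep a finite list of *entries*, each consisting of a point of $E$ and an integer counter. The positions in the list are called *levels* and are numbered $0,1,2,\dots$. Initially the only entry is $(x_0,0)$.

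At step $n$, let $j$ be the level of the last entry. The anchor $a_n$ is the point of that entry. Once $u_n$ has been chosen, put

$$\ell_n=\Omega\!\left(\frac{\|u_n-a_n\|}{1-\theta}\right)$$

and update the list as follows.

- **(R1)** If $j\ge1$ and $\ell_n>\varepsilon_j$, delete the last entry.
- **(R2)** Otherwise, increase the counter of the last entry by one, and let $m$ be its new value. Append $(b_m,0)$ if $\|b_m-a_n\|\le\ell_n+\varepsilon_j$, and append $(u_n,0)$ if not.

In (R2) we have $m\le n$, so $b_m$ is available. We call the appended entry a *successor* of the entry preceding it. Since $\|u_n-a_n\|\le\ell_n$, step (R2) always gives

$$\|a_{n+1}-a_n\|\le\ell_n+\varepsilon_j.\tag{3.3}$$

The next lemma is the core of the paper. Its proof combines Mazur's theorem on convex combinations with a stabilization argument of the kind known in recursion theory as a finite injury argument.

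**Lemma 3.1.** *Let $E$ be reflexive, and let $\{F_n\}$ be a decreasing sequence of closed convex sets with $F=\bigcap_nF_n\ne\emptyset$. Let $\{a_n\}$ be obtained from $x_0$ and $\{u_n\}$ by the anchor rule. Suppose that*

$$d(u_n,F_n)\le\theta\,d(a_n,F)+\delta_n,\qquad\|u_n-a_n\|\le\omega(d(a_n,F))+\delta_n\tag{3.4}$$

*for each $n\in\mathbb N$. Then $\{a_n\}$ and $\{u_n\}$ converge strongly to a point $z\in F$, and*

$$\|z-x_0\|\le\Omega\!\left(\frac{\omega(d(x_0,F))+\bar\delta}{1-\theta}\right)+\varepsilon.\tag{3.5}$$

*Proof.* Put $\rho=d(\cdot,F)$, $K=\overline{\operatorname{co}}\{u_n:n\ge0\}$ and $M=\{b_m:m\in\mathbb N\}$. All anchors lie in $K$, and $M$ is dense in $K$. Each point of $M$ equals $b_m$ for infinitely many $m$.

*Step 1: anchors used infinitely often.* Suppose that $a_n=b$ for all $n$ in an infinite set $N$. Since $\|u_n-b\|\ge d(b,F_n)-d(u_n,F_n)$, Lemma 2.1 and (3.4) give $\liminf_{n\in N}\|u_n-b\|\ge(1-\theta)\rho(b)$. Hence

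$$\liminf_{n\in N}\ell_n\ge\Omega(\rho(b)).\tag{3.6}$$

By (3.4), the sequence $\{u_n\}_{n\in N}$ is bounded, so a subsequence converges weakly to some $b'$. By Mazur's theorem, $b'\in K$.

For fixed $k$, the function $d(\cdot,F_k)$ is weakly lower semicontinuous, and $d(u_n,F_k)\le d(u_n,F_n)$ for $n\ge k$. Thus $d(b',F_k)\le\theta\rho(b)$. Letting $k\to\infty$, and using also the weak lower semicontinuity of the norm, we obtain

$$\rho(b')\le\theta\rho(b),\qquad\|b'-b\|\le\omega(\rho(b)).\tag{3.7}$$

*Step 2: permanent entries.* Call an entry *permanent* if it is never deleted. We claim that each permanent entry has a permanent successor.

Suppose that a permanent entry $e$, with point $c$ and level $j$, has none. Whenever $e$ is last, (R2) applies. The resulting successor is eventually deleted, and then $e$ is last again. Thus $e$ is last at infinitely many steps $n_1<n_2<\cdots$, and the point tested in (R2) at step $n_m$ is $b_m$. Define

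$$G=\bigl\{b\in K:\ \|b-c\|+\Omega(\rho(b))<\Omega(\rho(c))+\varepsilon_j/2\bigr\}.$$

This set contains $c$ and is relatively open in $K$. Therefore $G\cap M$ is dense in $G$.

By (3.6), we have $\ell_{n_m}+\varepsilon_j\ge\Omega(\rho(c))+\varepsilon_j/2$ for all large $m$. Hence each $b\in G\cap M$ is the point of infinitely many successors of $e$. In particular, it is the anchor at infinitely many steps. Let $b'$ be the point given by Step 1. By (3.7) and (3.2),

$$\|b'-c\|+\Omega(\rho(b'))\le\|b-c\|+\omega(\rho(b))+\Omega(\theta\rho(b))=\|b-c\|+\Omega(\rho(b)).$$

So $b'\in G$. It follows that

$$\inf_G\rho\le\theta\inf_{G\cap M}\rho=\theta\inf_G\rho.$$

As $\theta<1$, both infima are zero.

Choose $\eta>0$ with $\Omega(2\eta/(1-\theta))\le\varepsilon_{j+1}$, and then $b\in G\cap M$ with $\omega(\rho(b))\le\eta$. Some successor of $e$ with point $b$ is appended so late that $\delta_n\le\eta$ at all subsequent steps. Whenever this successor is last, (3.4) gives $\|u_n-a_n\|\le2\eta$, and so $\ell_n\le\varepsilon_{j+1}$. It is therefore never deleted. This contradiction proves the claim.

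*Step 3: convergence.* The initial entry $e_0$ is permanent. By Step 2, there are permanent entries $e_1,e_2,\dots$, each a successor of the preceding one. Let $c_j$ be the point of $e_j$, and let $t_j$ be the first step at which $e_j$ is last. Then $t_j\to\infty$.

By (3.3), the points at levels $i$ and $i+1$ of any list are at distance at most $2\varepsilon_i$ when $i\ge1$. Consequently,

$$\|a_n-c_j\|\le\sum_{i\ge j}2\varepsilon_i=2^{-j}\varepsilon\qquad(j\ge1,\ n\ge t_j).$$

Thus $\{a_n\}$ is a Cauchy sequence, and its limit $z$ satisfies $\|z-c_1\|\le\varepsilon/2$. By (3.3) and (3.4),

$$\|c_1-x_0\|\le\Omega\!\left(\frac{\omega(\rho(x_0))+\bar\delta}{1-\theta}\right)+\frac\varepsilon4.$$

This proves (3.5).

For $j\ge1$, the entry $e_j$ is not deleted at step $t_j$, so $\|u_{t_j}-a_{t_j}\|\le\varepsilon_j$. Hence $u_{t_j}\to z$, and (3.4) yields $d(z,F_k)\le\theta\rho(z)$ for every $k$. By Lemma 2.1, $\rho(z)\le\theta\rho(z)$, so $z\in F$. Finally,

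$$\|u_n-a_n\|\le\omega(\|a_n-z\|)+\delta_n\to0,$$

and thus $u_n\to z$. □

## 4. Approximation theorems for resolvents of type (P)

The limit is identified by an inexact form of the argument in [6, Lemma 3.2].

**Lemma 4.1.** *Let $A\subset E\times E^*$ be maximal monotone, let $\sigma\in\,]0,1]$, and let $r_n>0$ satisfy $\limsup_nr_n>0$. Let $(y_n,v_n)$ be a $\sigma$-resolvent pair for $(u_n,r_n)$. If $u_n\to z$ and $\langle y_n-z,v_n\rangle\ge0$ for all $n$, then $y_n\to z$ and $z\in A^{-1}0$.*

*Proof.* Put $s_n=(\|u_n-y_n\|^2+r_n^2\|v_n\|^2)^{1/2}$. Then

$$\sigma s_n^2\le2r_n\langle u_n-y_n,v_n\rangle\le2r_n\langle u_n-z,v_n\rangle\le2\|u_n-z\|s_n.$$

So $s_n\to0$, which gives $y_n\to z$ and $r_nv_n\to0$. Along a subsequence on which $r_n$ is bounded away from zero, $v_n\to0$. Since $A$ is closed, $(z,0)\in A$. □

**Theorem 4.2.** *Let $E$ be a reflexive Banach space and let $A\subset E\times E^*$ be maximal monotone. Let $\sigma\in\,]0,1]$, let $r_n>0$ satisfy $\limsup_nr_n>0$, and let $\varepsilon,\{\delta_n\},\theta,\omega$ be as in Section 3. Take $x_0\in E$ and $C_0=C_1=E$. For $n\in\mathbb N$, as long as $C_n\ne\emptyset$, let $a_n$ be given by the anchor rule and choose*

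$$
\begin{aligned}
&u_n\in\mathcal D_n(a_n;C_{n-1},C_n),\\
&(y_n,v_n)\in A\ \text{ a $\sigma$-resolvent pair for }(u_n,r_n),\\
&C_{n+1}=\{z\in C_n:\langle y_n-z,v_n\rangle\ge0\}.
\end{aligned}\tag{4.1}
$$

*Then the following hold for all such choices.*

(i) *If $A^{-1}0\ne\emptyset$, the procedure never stops, and $\{a_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to a point $z\in A^{-1}0$ with*

$$\|z-x_0\|\le\Omega\!\left(\frac{\omega(d(x_0,A^{-1}0))+\bar\delta}{1-\theta}\right)+\varepsilon.\tag{4.2}$$

*In particular, $\|z-x_0\|\le d(x_0,A^{-1}0)+\varepsilon$ when $\theta=0$, $\omega(t)=t$ and $\delta_n\equiv0$.*

(ii) *If $A^{-1}0=\emptyset$, then either some $C_k$ is empty, or $d(x_0,C_n)\to\infty$.*

*Proof.* The choices in (4.1) are possible whenever $C_n\ne\emptyset$. The sets $C_n$ are closed, convex, and decreasing, and they contain $A^{-1}0$ by monotonicity.

Suppose that the procedure never stops and that $F=\bigcap_nC_n$ is nonempty. Since $d(a_n,C_n)\le d(a_n,F)$, condition (3.4) holds with $F_n=C_{n-1}$. By Lemma 3.1, $\{a_n\}$ and $\{u_n\}$ converge strongly to a point $z\in F$ satisfying (3.5). As $z\in C_{n+1}$ for all $n$, Lemma 4.1 gives $y_n\to z$ and $z\in A^{-1}0$.

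In case (i) this argument applies because $A^{-1}0\subset F$. The same inclusion turns (3.5) into (4.2).

In case (ii) it shows that either the procedure stops or $F=\emptyset$. In the latter event, Lemma 2.1 gives $d(x_0,C_n)\to\infty$. □

The alternative in (ii) is modelled on the Hilbert space results of [1, 16].

By running several copies of the rule, we can also recover the nearest zero.

**Theorem 4.3.** *Let $E$ be reflexive and strictly convex, and let $A$ be maximal monotone with $A^{-1}0\neq\emptyset$. Let $\sigma\in\,]0,1]$, and let $r_n>0$ satisfy $\liminf_nr_n>0$. Take $\theta=0$, $\omega(t)=t$ and $\delta_n\equiv0$, and partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$.*

*Perform (4.1), obtaining the anchors $a_n$ for $n\in N_i$ from a separate copy of the anchor rule. This copy starts at $x_0$, has $\varepsilon=1/i$, and receives only the points $u_n$ with $n\in N_i$. Then $x_n=P_{C_n}x_0$ satisfies*

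$$x_n\rightharpoonup P_{A^{-1}0}x_0,\qquad\|x_n-x_0\|\to d(x_0,A^{-1}0).$$

*If $E$ has the Kadec–Klee property, the convergence is strong.*

*Proof.* Put $F=\bigcap_nC_n\supset A^{-1}0$. Apply Lemmas 3.1 and 4.1 along $N_i$, with the sets $C_{n-1}$, $n\in N_i$, whose intersection is $F$. This gives $z_i\in A^{-1}0$ with $\|z_i-x_0\|\le d(x_0,F)+1/i$. Hence $d(x_0,F)=d(x_0,A^{-1}0)$, and so $P_Fx_0=P_{A^{-1}0}x_0$.

By Lemma 2.1, $\|x_n-x_0\|\to d(x_0,F)$. Every weak cluster point of $\{x_n\}$ lies in $F$ and is at distance at most $d(x_0,F)$ from $x_0$. It therefore equals $P_Fx_0$. The last assertion follows by applying the Kadec–Klee property to $\{x_n-x_0\}$. □

## 5. Approximation theorems for resolvents of types (Q) and (R)

In this section $E$ is reflexive, smooth, and strictly convex. The resolvent of type (Q) of a maximal monotone operator $A$ is the single-valued mapping $Q_r=(J+rA)^{-1}J$ on $E$. It satisfies $(Ju-JQ_ru)/r\in AQ_ru$; see [6]. We use the function

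$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2.$$

The next lemma adapts [6, Lemma 4.2] to spaces without the Kadec–Klee property.

**Lemma 5.1.** *Let $E$ be reflexive and strictly convex with a Fréchet differentiable norm. Let $A$ be maximal monotone, let $r_n>0$ satisfy $\limsup_nr_n>0$, and put $y_n=Q_{r_n}u_n$. If $u_n\to z$ and $\langle y_n-z,Ju_n-Jy_n\rangle\ge0$ for all $n$, then $z\in A^{-1}0$.*

*Proof.* Put $h_n=Ju_n-Jy_n$. Expanding $V$, we have

$$2\langle y_n-z,h_n\rangle+V(z,y_n)+V(y_n,u_n)=V(z,u_n)\to0.$$

The three terms on the left are nonnegative, so each tends to zero. Since $Ju_n\to Jz$ strongly, we obtain

$$\|y_n\|\to\|z\|,\qquad\langle z,Jy_n\rangle\to\|z\|^2,\qquad\langle y_n,Jz\rangle\to\|z\|^2.$$

A weak cluster point $y$ of $\{y_n\}$ satisfies $\|y\|\le\|z\|$ and $\langle y,Jz\rangle=\|z\|^2$. Strict convexity gives $y=z$. Similarly, smoothness shows that $Jz$ is the only weak cluster point of $\{Jy_n\}$. Thus $y_n\rightharpoonup z$ and $h_n\rightharpoonup0$.

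For $(x,x^*)\in A$, monotonicity gives

$$\langle y_n-x,x^*\rangle\le\frac1{r_n}\bigl(\langle y_n-z,h_n\rangle+\langle z-x,h_n\rangle\bigr).$$

Along a subsequence on which $r_n$ is bounded away from zero, we get $\langle z-x,x^*\rangle\le0$. Maximality now yields $0\in Az$. □

**Theorem 5.2.** *Let $E$ be reflexive and strictly convex with a Fréchet differentiable norm. Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$, and let $r_n>0$ satisfy $\limsup_nr_n>0$. Take $x_0\in E$ and $C_0=C_1=E$, let $a_n$ be given by the anchor rule, and let*

$$u_n\in\mathcal D_n(a_n;C_{n-1},C_n),\quad y_n=Q_{r_n}u_n,\quad C_{n+1}=\{z\in C_n:\langle y_n-z,Ju_n-Jy_n\rangle\ge0\}.$$

*Then $\{a_n\}$ and $\{u_n\}$ converge strongly to a point $z\in A^{-1}0$ satisfying (4.2).*

*Proof.* The sets $C_n$ are closed and convex, and they contain $A^{-1}0$ by monotonicity. Lemma 3.1, with $F_n=C_{n-1}$, gives a common strong limit $z\in\bigcap_nC_n$ satisfying (4.2). Lemma 5.1 shows that $z\in A^{-1}0$. □

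For a maximal monotone operator $B\subset E^*\times E$, the resolvent of type (R) is $R_r=(I+rBJ)^{-1}$. As in [6, Section 5], we use the fact that $JR_rJ^{-1}$ is the resolvent of type (Q) of $B$ on $E^*$.

**Theorem 5.3.** *Let $E$ be reflexive, smooth, and strictly convex with the Kadec–Klee property. Let $B\subset E^*\times E$ be maximal monotone with $B^{-1}0\ne\emptyset$, and let $r_n>0$ satisfy $\limsup_nr_n>0$. Take $x_0\in E$ and $C_0^*=C_1^*=E^*$. Let $a_n^*$ be obtained from $Jx_0$ and $\{Ju_n\}$ by the anchor rule in $E^*$, where*

$$Ju_n\in\mathcal D_n(a_n^*;C^*_{n-1},C^*_n),\quad y_n=R_{r_n}u_n,\quad C^*_{n+1}=\{z^*\in C^*_n:\langle u_n-y_n,Jy_n-z^*\rangle\ge0\}.$$

*Then $\{u_n\}$ converges strongly to a point of $(BJ)^{-1}0$.*

*Proof.* The space $E^*$ is reflexive and strictly convex, and its norm is Fréchet differentiable. The sequences $\{Ju_n\}$ and $\{Jy_n\}$ follow the procedure of Theorem 5.2 in $E^*$. Hence $Ju_n\to z^*$ for some $z^*\in B^{-1}0$. Since $J^{-1}$ is norm-to-norm continuous, $u_n\to J^{-1}z^*$. □

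## 6. Necessity of the assumptions

We first show that, for concave $\omega$, condition (3.1) cannot be weakened for any rule that takes its anchors in the convex hull of the earlier points $u_k$.

**Proposition 6.1.** *Let $\theta\in[0,1]$ and $\delta_n\equiv0$. Let $\omega$ be continuous, nondecreasing, and concave with $\omega(t)\ge t$, and suppose that (3.1) fails. Then there are $x_0$ and a maximal monotone operator $A$ with a zero on the Euclidean plane that have the following property. However the anchors $a_n\in\operatorname{co}\{x_0,u_1,\dots,u_{n-1}\}$ are selected, the points $u_n$ in (4.1), with $\sigma=1$, can be chosen so that they do not converge to a zero.*

*Proof.* If $\theta=0$, then $\omega(0)>0$. For $A=0$, every range is a disc of radius $\omega(0)$, so we can arrange that $\|u_n-u_{n-1}\|\ge\omega(0)$ for all $n$.

Let $\theta>0$. Take $x_0=u_1=(0,1)$, and let $A$ be the normal cone operator of $H=\{(s,t):t\le0\}$. Then $C_n=H=A^{-1}0$ for $n\ge2$. If $\theta=1$, we may take $u_n=a_n=x_0$ for all $n$.

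If $0<\theta<1$, put

$$g(t)=\frac{\theta}{\log(1/\theta)}\int_t^1\frac{\omega(\tau)}{\tau}\,d\tau,\qquad S=\{(s,t):0<t\le1,\ s\ge g(t)\}.$$

Since $\omega(\tau)/\tau$ is nonincreasing, $g$ is convex. Hence $S$ is convex, and it contains $x_0$. Moreover,

$$\theta\,\omega(\theta t)\le g(\theta t)-g(t)\le\theta\,\omega(t)\qquad(0<t\le1).$$

The left inequality and the failure of (3.1) give $g(t)\to\infty$ as $t\downarrow0$. So no sequence in $S$ converges to a point of $H$.

If $n\ge2$ and $a_n=(s,t)\in S$, choose $u_n=(s+\theta\omega(t),\theta t)$. This point is allowable, because $d(u_n,H)=\theta t$ and $\|u_n-a_n\|\le\theta\omega(t)+(1-\theta)t\le\omega(t)$. It lies in $S$ by the right inequality above. By induction, all $a_n$ and $u_n$ lie in $S$. □

We turn to the assumptions on the space. A *resolvent method* on $E$ is a sequence of mappings, the $n$th of which assigns to $(y_1,v_1),\dots,(y_{n-1},v_{n-1})\in E\times E^*$ a query

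$$(u_n,r_n,\sigma_n)\in E\times\,]0,\infty[\,\times\,]0,1]$$

and an estimate $w_n\in E$. No regularity of these mappings is assumed. If $E$ is not reflexive, we require $\sigma_n<1$, since exact resolvents need not exist.

A *run* for an operator $A$ is a sequence in which each $(y_n,v_n)\in A$ is a $\sigma_n$-resolvent pair for $(u_n,r_n)$.

The next lemma uses the resisting oracle idea of Nemirovsky and Yudin [11].

**Lemma 6.2.** *Let a resolvent method be given. Suppose that, after its $n$th query and estimate are known, a nonempty closed convex set $Z_n$ is chosen so that $u_n\notin Z_n$ and $Z_1\supset\dots\supset Z_n$. Then each pair $(y_n,v_n)$ can be supplied immediately after the choice of $Z_n$ so that the following holds. If $Z=\bigcap_nZ_n\ne\emptyset$, these pairs form a run for $\partial f$, where $f$ is a continuous convex function with $\operatorname{argmin}f=Z$.*

*Proof.* We choose numbers $\lambda_n\in\,]0,1]$ and the pairs inductively, so that $f_n=\max_{k\le n}\lambda_kd(\cdot,Z_k)^2$ satisfies $f_n(y_n)>0$ and $v_n\in\partial f_n(y_n)$. At step $n$, take $\lambda_n$ so small that

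$$\lambda_nd(y_k,Z_n)^2\le f_k(y_k)\qquad(k<n).\tag{6.1}$$

Put $g=r_nf_n+\frac12\|\cdot-u_n\|^2$. By the sum rule, $\partial g(y)=r_n\partial f_n(y)-J(u_n-y)$. If $E$ is reflexive, a minimizer of $g$ gives a $1$-resolvent pair for $\partial f_n$.

Suppose that $E$ is not reflexive. Since $u_n$ does not minimize $f_n$, we have $0\notin\partial g(u_n)$. By continuity, there is $s_0>0$ such that $\|y-u_n\|\ge s_0$ whenever $g(y)$ is sufficiently close to $\inf g$. For $\eta>0$, Ekeland's principle [2] gives a point $y$ with $g(y)\le\inf g+\eta$ that minimizes $g+\eta\|\cdot-y\|$. Hence there are $v\in\partial f_n(y)$ and $j\in J(u_n-y)$ with $\|r_nv-j\|\le\eta$. For small $\eta$, we have $s=\|u_n-y\|\ge s_0$, and

$$2r_n\langle u_n-y,v\rangle\ge2s^2(1-\eta/s_0),\qquad s^2+r_n^2\|v\|^2\le2s^2(1+\eta/s_0)^2.$$

Since $\sigma_n<1$, the pair $(y,v)$ is a $\sigma_n$-resolvent pair when $\eta$ is small enough.

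In either case, call the resulting pair $(y_n,v_n)$. If $f_n(y_n)=0$, then $y_n\in Z_n$ and $0\le f_n\le\|\cdot-y_n\|^2$, so $v_n=0$. Then (2.1) gives $u_n=y_n\in Z_n$, a contradiction. This completes the induction.

Suppose that $Z\ne\emptyset$, and put $f=\sup_nf_n$. This function is convex with $0\le f\le d(\cdot,Z)^2$, so it is continuous. It vanishes exactly on $Z$. By (6.1), $f(y_n)=f_n(y_n)$. As $f\ge f_n$, we conclude that $v_n\in\partial f(y_n)$. □

**Theorem 6.3.** *Let $E$ be nonreflexive. For every resolvent method, there are a continuous convex function $f$ attaining its minimum and a run for $\partial f$ whose estimates do not converge weakly to any minimizer of $f$.*

*Proof.* By a theorem of Pták and James [8, 12], a nonreflexive space admits bounded sequences $\{e_i\}\subset E$ and $\{g_k\}\subset E^*$ with $g_k(e_i)=1$ for $k\le i$ and $g_k(e_i)=0$ for $k>i$. Let $Y$ be the closed linear span of $\{e_i\}$. Then $g_k(x)\to0$ for each $x\in Y$.

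For $\alpha,\beta\in\mathbb R$ and a nonincreasing null sequence $\xi=\{\xi_k\}$, the point

$$x(\alpha,\beta,\xi)=(\alpha-\beta)e_1+(\beta-\xi_1)e_2+\sum_{k\ge1}(\xi_k-\xi_{k+1})e_{k+2}$$

belongs to $Y$. The functionals $g_1$, $g_2$ and $g_{k+2}$ take the values $\alpha$, $\beta$ and $\xi_k$ at this point.

Start with $\tau_0=\gamma_0=1$. At step $n$, put

$$(\tau_n,\gamma_n)=\begin{cases}(-\tau_{n-1},\ \gamma_{n-1}/2)&\text{if }\tau_{n-1}g_2(w_n)>1/2,\\(\tau_{n-1},\ \gamma_{n-1})&\text{otherwise.}\end{cases}$$

Choose decreasing nondegenerate compact intervals $I_n$ with $g_1(u_n)\notin I_n$, and put

$$Z_n=\bigl\{x\in Y:\ g_1(x)\in I_n,\ \ g_{k+2}(x)\ge\gamma_k(1-\tau_kg_2(x))\ \ (1\le k\le n)\bigr\}.$$

These sets are closed, convex, and decreasing, and $u_n\notin Z_n$. Each is nonempty: take $\alpha\in I_n$, $\beta=0$, and $\xi_k=1$ for $k\le n$, $\xi_k=0$ for $k>n$. Supply the pairs by Lemma 6.2, and fix $\alpha\in\bigcap_nI_n$.

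Suppose that $\tau_n$ changes infinitely often. Then $\gamma_n\downarrow0$, and $x(\alpha,0,\{\gamma_k\})\in Z$. Each of the inequalities $g_2(w_n)>1/2$ and $g_2(w_n)<-1/2$ holds infinitely often, so $\{w_n\}$ does not converge weakly.

Suppose instead that $(\tau_n,\gamma_n)=(\tau,\gamma)$ for all $n\ge N$. Then $x(\alpha,\tau,\xi)\in Z$, where $\xi_k=2$ for $k<N$ and $\xi_k=0$ for $k\ge N$. For any $x\in Z$, letting $k\to\infty$ in the constraints gives $\tau g_2(x)\ge1$. But $\tau g_2(w_n)\le1/2$ for $n>N$. So $\{w_n\}$ has no weak limit in $Z$.

In both cases $Z\ne\emptyset$, and Lemma 6.2 provides $f$. □

The next theorem shows that the term $\varepsilon$ in the last assertion of Theorem 4.2(i) cannot be removed.

**Theorem 6.4.** *Let $E$ be reflexive without the Kadec–Klee property, and let $x_0\in E$. For every resolvent method, there are a continuous convex function $f$ attaining its minimum and a run for $\partial f$ whose estimates do not converge strongly to any minimizer nearest to $x_0$.*

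*Proof.* By translation, assume $x_0=0$. There are $q_k\rightharpoonup x$ with $\|q_k\|\to\|x\|=1$ and $\liminf_k\|q_k-x\|>0$. Take $\psi\in Jx$, a point $h\in\ker\psi$ with $\|h\|=1/4$, and $\varphi\in E^*$ with $\varphi(x)=\varphi(h)=1$. Dividing $q_k$ by $\varphi(q_k)$ for large $k$, we may assume $\varphi(q_k)=1$. Put

$$\alpha_k=\bigl|\|q_k\|-1\bigr|+|\psi(q_k)-1|+\frac1k,\qquad p_k=(1-6\alpha_k)q_k+6\alpha_kh.$$

Then $\alpha_k\to0$, $\varphi(p_k)=1$ and $p_k\rightharpoonup x$. Discarding finitely many terms, we may assume that $6\alpha_k<1$ and $\|p_k-x\|\ge\eta$ for all $k$, with some $\eta>0$. Direct estimates give

$$\|p_k\|\le1-\tfrac72\alpha_k,\qquad\psi(p_k)\ge1-7\alpha_k.$$

If $q=tp_k+(1-t)x$ has least norm on the segment $[p_k,x]$, then

$$1-7\alpha_kt\le\psi(q)\le\|q\|\le1-\tfrac72\alpha_k.$$

Thus $t\ge1/2$, and

$$\|q-x\|\ge\eta/2.\tag{6.2}$$

Start with $k_0=1$. At step $n$, put $k_n=n$ if $\|w_n-x\|\ge\eta/4$, and $k_n=k_{n-1}$ otherwise. Choose decreasing nondegenerate compact intervals $I_n\subset[1,1+\eta/8]$, of lengths tending to zero, with $\varphi(u_n)\notin I_n$. Define

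$$W_n=\overline{\operatorname{co}}\bigl(\{p_{k_n}\}\cup\{p_k:k\ge n\}\bigr),\qquad Z_n=\{sw:s\in I_n,\ w\in W_n\}.$$

The sets $W_n$ decrease and contain $x$. Since $\varphi=1$ on $W_n$, the sets $Z_n$ are closed, convex, and decreasing, and $u_n\notin Z_n$. Supply the pairs by Lemma 6.2. Then $Z=sW\neq\emptyset$, where $\{s\}=\bigcap_nI_n$ and $W=\bigcap_nW_n$.

If $\|w_n-x\|\ge\eta/4$ infinitely often, then $k_n\to\infty$. The separation theorem and $p_k\rightharpoonup x$ give $W=\{x\}$. Thus $Z=\{sx\}$, whereas $\|w_n-sx\|\ge\eta/8$ infinitely often.

Otherwise, $\|w_n-x\|<\eta/4$ and $k_n=k$ for some $k$ and all large $n$. The separation theorem now gives $W=[p_k,x]$. By (6.2), every point $sq$ of least norm in $Z$ satisfies

$$\|sq-x\|\ge s\|q-x\|-(s-1)\ge3\eta/8.$$

So $\{w_n\}$ cannot converge strongly to such a point. □

**Corollary 6.5.** *Let $E$ be a Banach space and let $x_0\in E$. Consider all runs for all maximal monotone operators having a zero.*

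(i) *Some resolvent method has estimates that always converge strongly to a zero if and only if $E$ is reflexive. The same holds for weak convergence.*

(ii) *If $E$ is strictly convex, some resolvent method has estimates that always converge strongly to a zero nearest to $x_0$ if and only if $E$ is reflexive and has the Kadec–Klee property.*

*Proof.* Necessity follows from Theorems 6.3 and 6.4. For sufficiency, take $r_n=\sigma_n=1$ and fix a selection from the allowable ranges. Use Theorem 4.2 with $w_n=u_n$ for (i), and Theorem 4.3 with $w_n=x_n$ for (ii). □

## 7. Applications

Let $E$ be reflexive and let $f:E\to\,]-\infty,\infty]$ be proper, lower semicontinuous, and convex. The zeros of $\partial f$ are the minimizers of $f$. By the sum rule, $y$ minimizes $f+\frac1{2r}\|\cdot-u\|^2$ exactly when $\partial f(y)$ meets $r^{-1}J(u-y)$. Theorem 4.2 with $A=\partial f$ and $\sigma=1$ therefore gives the following.

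**Corollary 7.1.** *Let $E$ and $f$ be as above, with $\operatorname{argmin}f\ne\emptyset$, and let $r_n>0$ satisfy $\limsup_nr_n>0$. Take $x_0\in E$ and $C_0=C_1=E$, let $a_n$ be given by the anchor rule, and choose*

$$
\begin{aligned}
&u_n\in\mathcal D_n(a_n;C_{n-1},C_n),\\
&y_n\in\operatorname*{argmin}_{y\in E}\Bigl\{f(y)+\frac1{2r_n}\|y-u_n\|^2\Bigr\},\qquad v_n\in\partial f(y_n)\cap r_n^{-1}J(u_n-y_n),\\
&C_{n+1}=\{z\in C_n:\langle y_n-z,v_n\rangle\ge0\}.
\end{aligned}
$$

*Then $\{u_n\}$ and $\{y_n\}$ converge strongly to a minimizer of $f$.*

The operators in Theorems 6.3 and 6.4 are subdifferentials. Hence Corollary 6.5 remains true when only convex minimization problems are considered.

## 8. Examples

The first example shows why the anchor has to move.

**Example 8.1.** Let $E=\mathbb R$, let $A$ be the normal cone operator of $]-\infty,0]$, and let $x_0=1$. Take $\sigma=r_n=1$, $\delta_n\equiv0$ and $\omega(t)=\kappa t$, with $\kappa\ge1$ and $0\le\theta<1$. Then $u_1=1$, $y_1=0$, and $C_n=\,]-\infty,0]$ for $n\ge2$. If the anchor is kept at $x_0$, the range is

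$$\mathcal D_n(x_0;C_{n-1},C_n)=[1-\kappa,\theta]\qquad(n\ge3).$$

Unless $\kappa=1$ and $\theta=0$, the points $u_n$ may alternate between two distinct endpoints. With the anchor rule, every allowable sequence converges to a zero, by Theorem 4.2.

The second example is a space having none of the three geometric properties assumed in Theorem 1.1.

**Example 8.2.** Let $E=\mathbb R\times\ell^2$ with the norm $\|(t,x)\|=\max\{|t|,\|x\|_2\}$. This space is reflexive, but neither smooth nor strictly convex. If $\{e_k\}$ is the standard basis of $\ell^2$, the unit vectors $(1,e_k)$ converge weakly, but not strongly, to the unit vector $(1,0)$. So $E$ lacks the Kadec–Klee property.

For every maximal monotone operator with a zero and every $\varepsilon>0$, Theorem 4.2 gives strong convergence to a zero within distance $d(x_0,A^{-1}0)+\varepsilon$ of $x_0$. By Theorem 6.4, no resolvent method achieves this for all such operators with $\varepsilon=0$.

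## 9. Conclusions

With moving anchors, the shrinking projection method for resolvents of type (P) converges strongly to a zero in every reflexive Banach space, provided that a zero exists and $\limsup_nr_n>0$. Fixed relative errors are allowed in both the projections and the resolvents. Reflexivity is necessary for any deterministic resolvent method. For concave $\omega$, condition (3.1) is necessary for any rule that takes its anchors in the convex hull of $x_0$ and the earlier points $u_k$.

The results are qualitative. The anchor rule searches through a dense family of weights, and we claim no rate of convergence for it. It would be useful to find efficient rules with the same error tolerance in Hilbert spaces or uniformly convex spaces.
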